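\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{defi}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\err}{\mathbf{m}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence of Deep Prior Ensemble\\ from One Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep prior ensemble (DPE), due to Liu, Ma, Wang and Zhang, enhances images by placing a neural network inside a proximal iteration with an error test. Its main theorem asserts sufficient descent, a sub-gradient bound, and criticality of all limit points. In this paper we derive the three assertions, with the original constants, in a few lines from the inequality that characterizes projection onto a box. No auxiliary minimization problem or semi-continuity argument is needed. The statement does require a correction: as printed, it is false, and we give a two-pixel denoising problem on which DPE passes every test with zero error but cycles between two non-critical points. Besides the error bound that the original proof already uses, we therefore assume a lower bound on the proximal weights. This bound is sharp for weakly convex energies. Our argument also covers every run to which the original proof validly applies. Convergence of the whole sequence, with rates, follows from the {\L}ojasiewicz inequality.
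\end{abstract}

\section{Introduction}

Deblurring, interpolation, super-resolution and haze removal all ask for a clean image given a degraded one. A model-based method minimizes an energy that describes the degradation, while a learning-based method applies a trained network. The deep prior ensemble (DPE) of Liu et al.~\cite{DPE} does both: a network proposes the next image, and projected gradient steps correct the proposal until an error test is passed. The main guarantee for this scheme is \cite[Theorem~III.1]{DPE}, which places no restriction on the network. Our purpose is to give a very short proof of that guarantee and to determine the range of parameters in which it is true.

\subsection{Related Work}

Earlier analyses of such iterations differ mainly in how they obtain the decrease of the energy. We review three approaches.

\subsubsection{Perturbed Subproblems}
Wang et al.~\cite{IPAD} treat an inexact proximal point as an exact minimizer of a linearly perturbed subproblem. They also introduce the computable form of the error used below. Related error tests control the learned iterations of \cite{PADNet,FIMA}. The proof in \cite{DPE} follows this route. It compares values of the perturbed objective once to obtain descent, and again in a semi-continuity argument of the kind used in \cite{PALM}. However, the iteration only supplies a \emph{stationary} point of the subproblem, which need not be a minimizer. The distinction between stationary and minimizing proximal maps is studied by Atenas and Solodov~\cite{AS}.

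\subsubsection{Descent as a Hypothesis}
Attouch, Bolte and Svaiter~\cite{ABS} prove convergence of bounded sequences from sufficient decrease, a relative error bound, a continuity condition and the Kurdyka--{\L}ojasiewicz property. To apply their result to DPE, one must first prove the descent and sub-gradient assertions of the theorem in question.

\subsubsection{Relative Errors and Weak Convexity}
Error tests proportional to the step go back to Rockafellar~\cite{Rock}. Solodov and Svaiter~\cite{SS} use a fixed tolerance and observe that it keeps the sub-gradient at an acute angle to the reversed step. We use their observation. For weakly convex functions, Khanh et al.~\cite{KMPT} analyze inexact proximal steps through the Moreau envelope. Closest to our estimates is the work of Mei~\cite{Mei} on proximal-gradient steps with relative residuals for finite-valued weakly convex objectives. It gives tight sub-gradient bounds \cite[Proposition~3.1]{Mei}, as well as descent and stationarity results. For exact proximal steps, our descent coefficient is the standard one; see, e.g., \cite[Lemma~2]{Xie}. We do not claim these individual estimates as new.

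\subsection{Our Contributions}

The last operation in each stage of DPE is a projection onto a convex set. We work directly with the variational inequality of that projection, with the following results.

\begin{enumerate}
\item We obtain all three assertions of \cite[Theorem~III.1]{DPE} from this inequality. Substituting the previous iterate gives descent. The inequality itself exhibits a small sub-gradient. Passing to the limit in it gives criticality.
\item We show that the theorem cannot be proved exactly as printed, because it fails for the imaging energy of \cite{DPE}. We supply the missing condition on the proximal weights and prove that it is sharp.
\item We recover the whole-sequence convergence and rates of \cite[Corollary~III.1]{DPE}. This includes the logarithmic prior, which is not semi-algebraic.
\end{enumerate}

Section~\ref{sec:model} recalls the algorithm. Section~\ref{sec:analysis} states the results and compares the proofs. Section~\ref{sec:examples} tests the hypotheses on exact examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix and use no result of \cite{DPE}.

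\section{The DPE Framework}\label{sec:model}

\subsection{Energy Model}

Fix an observation $\by\in\mathbb{R}^d$ and a box $\Omega=[\alpha,\beta]^d$. The energy is
\begin{equation}
\Psi=F+\mathcal{X}_\Omega,\qquad F=f+g,
\end{equation}
where $f$ is the fidelity, $g$ is the prior, and $\mathcal{X}_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere. As in the proof in \cite{DPE}, $F$ is continuously differentiable. The principal example is
\begin{equation}\label{eq:imaging}
F(\bx)=\tfrac12\|\mathbf{A}\bx-\by\|^2+\lambda\sum_i\log\big(1+\theta[\mathbf{D}\bx]_i^2\big),
\end{equation}
with a linear degradation $\mathbf{A}$, a discrete gradient $\mathbf{D}$ and $\lambda,\theta>0$.\footnote{The prior is printed in \cite{DPE} as $\lambda\log(1+\theta\nabla\bx)$, with a reference to the Student-$t$ potential of \cite{FoE}. Eq.~\eqref{eq:imaging} uses that potential. Our theorem concerns general $F$, and the counterexample in Section~\ref{sec:cycle} works with or without the square.}

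For $\bx\in\Omega$, the sub-differential $\partial\Psi(\bx)$ is $\nabla F(\bx)$ plus the normal cone of $\Omega$ at $\bx$ \cite[Chapter~8]{RW}. Explicitly,
\begin{equation}\label{eq:subdiff}
\bv\in\partial\Psi(\bx)\iff
\langle\nabla F(\bx)-\bv,\bu-\bx\rangle\ge0\ \ \forall\bu\in\Omega.
\end{equation}
The point $\bx$ is \emph{critical} if $\mathbf{0}\in\partial\Psi(\bx)$.

\subsection{Propagation Scheme}

Given weights $\eta^k>0$ and tolerances $c^k\in(0,\eta^k/2)$, let
\[
\psi^k(\bx)=F(\bx)+\tfrac{\eta^k}{2}\|\bx-\bx^k\|^2 .
\]
Alg.~\ref{alg} restates DPE. Here $P_\Omega$ is the Euclidean projection, and the networks $\mathcal{N}^k:\mathbb{R}^d\to\mathbb{R}^d$ are arbitrary maps.

\begin{algorithm}[t]
\caption{DPE, after \cite{DPE}}\label{alg}
\begin{algorithmic}[1]
\STATE $\bx^0\leftarrow\by$.
\FOR{$k=0,1,2,\dots$}
\STATE $\dot{\bx}\leftarrow\arg\min_{\bx} f(\bx)+\frac{\eta^k}{2}\|\bx-\bx^k\|^2$.
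\STATE $\bz\leftarrow\dot{\bx}-\mathcal{N}^k(\dot{\bx})$.
\FOR{$t=1,\dots,t_{\max}$}
\STATE $\bz^+\leftarrow P_\Omega(\bz-\nabla\psi^k(\bz))$.
\STATE $\err\leftarrow\bz-\bz^++\nabla\psi^k(\bz^+)-\nabla\psi^k(\bz)$.
\IF{$\|\err\|\le c^k\|\bz^+-\bx^k\|$ or $t=t_{\max}$}
\STATE $(\bx^{k+1},\err^{k+1})\leftarrow(\bz^+,\err)$; leave the inner loop.
\ENDIF
\STATE $\bz\leftarrow\bz^+$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\bs^k=\bx^{k+1}-\bx^k$ and
\[
\alpha_1=\inf_k\Big\{\frac{\eta^k}{4}-\frac{(c^k)^2}{\eta^k}\Big\},\qquad
\alpha_2=\sup_k\{\eta^k+c^k\}.
\]
In \cite{DPE} these constants are a minimum and a maximum, so that $\alpha_1>0$ and $\alpha_2<\infty$. We assume only these two inequalities.

\subsection{Error and Curvature Conditions}

The first condition is \cite[Condition~II.1]{DPE}, which the original proof invokes at every stage. It says that each accepted iterate passes the test.

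\begin{condition}[Error bound]\label{cond:error}
For every $k$, $\|\err^{k+1}\|\le c^k\|\bs^k\|$.
\end{condition}

The second is absent from \cite{DPE}. Recall that $F$ is \emph{$\rho$-weakly convex} on $\Omega$ if, for all $\bx,\bu\in\Omega$,
\begin{equation}\label{eq:weak}
F(\bu)\ge F(\bx)+\langle\nabla F(\bx),\bu-\bx\rangle-\tfrac{\rho}{2}\|\bu-\bx\|^2 .
\end{equation}

\begin{condition}[Curvature bound]\label{cond:curv}
Eq.~\eqref{eq:weak} holds with some $\rho\ge0$ such that, for every $k$,
\[
\rho\le\bar\rho^k:=\eta^k+\frac{(\eta^k-2c^k)^2}{2\eta^k}.
\]
\end{condition}

In particular, $\eta^k\ge\rho$ suffices. Every $C^2$ function satisfies Eq.~\eqref{eq:weak} on the box for some $\rho$, so for such energies the condition restricts only the choice of parameters. For example, $h(t)=\log(1+\theta t^2)$ satisfies
\[
h''(t)+\frac{\theta}{4}=\frac{\theta(\theta t^2-3)^2}{4(1+\theta t^2)^2}\ge0 .
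\]
Thus Eq.~\eqref{eq:imaging} admits $\rho=\lambda\theta\|\mathbf{D}\|^2/4$. The usual image gradient has $\|\mathbf{D}\|^2\le8$, and then it is enough to choose $\eta^k\ge2\lambda\theta$.

\section{Theoretical Analysis and Discussions}\label{sec:analysis}

\subsection{Convergence Analysis}

The following inequality holds for every run, without either condition.

\begin{prop}\label{prop:vi}
Let $\bv^{k+1}=\err^{k+1}-\eta^k\bs^k$. For all $k\ge0$ and $\bu\in\Omega$,
\begin{equation}\label{eq:vi}
\langle\nabla F(\bx^{k+1})-\bv^{k+1},\,\bu-\bx^{k+1}\rangle\ge0 .
\end{equation}
\end{prop}

Each assertion of the main theorem is one use of Eq.~\eqref{eq:vi}.

\begin{thm}\label{thm:main}
Let Alg.~\ref{alg} generate $\{\bx^k\}$ under Conditions~\ref{cond:error} and~\ref{cond:curv}.
\begin{enumerate}
\item The sequence is bounded, and for $k\ge0$,
\begin{equation}\label{eq:descent}
\Psi(\bx^k)-\Psi(\bx^{k+1})\ge\alpha_1\|\bx^{k+1}-\bx^k\|^2 .
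\end{equation}
\item For $k\ge1$,
\begin{equation}\label{eq:bound}
\dist(\mathbf{0},\partial\Psi(\bx^k))\le\alpha_2\|\bx^k-\bx^{k-1}\| .
\end{equation}
\item All limit points of $\{\bx^k\}$ are critical, and $\Psi$ takes the same value at all of them.
\end{enumerate}
Condition~\ref{cond:curv} is needed only for Eq.~\eqref{eq:descent}. Without it, boundedness and assertion 2) remain true, and assertion 3) holds whenever Eq.~\eqref{eq:descent} holds with some positive constant in place of $\alpha_1$.
\end{thm}

The distance in Eq.~\eqref{eq:bound} is the quantity written $\|\partial\Psi\|$ in \cite{DPE}. To pass from limit points to the whole sequence we use {\L}ojasiewicz exponents, recalled in Definition~\ref{def:loj}.

\begin{corollary}\label{cor:rate}
Under Conditions~\ref{cond:error} and~\ref{cond:curv}, let $F$ be semi-algebraic or real analytic; the latter case includes Eq.~\eqref{eq:imaging}. Then $\sum_k\|\bs^k\|<\infty$, and $\bx^k$ converges to a critical point $\bx^*$. Let $\sigma_*$ be a {\L}ojasiewicz exponent of $\Psi$ at $\bx^*$. Convergence is finite if $\sigma_*=0$ and R-linear if $0<\sigma_*\le1/2$. If $1/2<\sigma_*<1$, then
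\[
\|\bx^k-\bx^*\|=O\big(k^{-(1-\sigma_*)/(2\sigma_*-1)}\big).
\]
\end{corollary}

\subsection{Relationships with Existing Proofs}

\subsubsection{Steps Removed}
The proof in \cite{DPE} rewrites the update as a perturbed fixed-point equation and then as a perturbed minimization problem. It applies Young's inequality, compares objective values again at a limit point, and concludes by lower semi-continuity and a closedness lemma for limiting sub-gradients. Eq.~\eqref{eq:vi} replaces all of these steps, because its left side is a continuous function of $(\bx^{k+1},\bv^{k+1})$. We also need neither the Moreau envelope of \cite{KMPT} nor the directional-stationarity calculus of \cite{Mei}. The exact proximal point of $\Psi$ never appears, and $\psi^k$ need not be convex.

\subsubsection{No Loss of Scope}
The original proof rests on the claim \cite[Proposition~III.1]{DPE} that $\bx^{k+1}$ minimizes $\psi^k-\langle\err^{k+1},\cdot\rangle$ over $\Omega$. Suppose that this happens to be true along a run satisfying Condition~\ref{cond:error}, whether or not Condition~\ref{cond:curv} holds. Comparison with $\bx^k$ gives
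\[
\Psi(\bx^k)-\Psi(\bx^{k+1})\ge\big(\tfrac{\eta^k}{2}-c^k\big)\|\bs^k\|^2\ge\alpha_1\|\bs^k\|^2,
\]
since $\eta/2-c-(\eta/4-c^2/\eta)=(\eta-2c)^2/(4\eta)$. The last part of Theorem~\ref{thm:main} then gives the other assertions. Hence every case in which the original argument is valid is covered.

\section{Verification on Exact Examples}\label{sec:examples}

We now show that neither condition can be dropped. The networks below are built by hand, which the statement of \cite[Theorem~III.1]{DPE} permits. The examples have no bearing on the measured performance of the trained networks in \cite{DPE}. We use the fact that $\err=\nabla\psi^k(\bz^+)$ whenever $\bz-\nabla\psi^k(\bz)$ already lies in $\Omega$.

\subsection{A Cycle with Zero Error}\label{sec:cycle}

Take $\Omega=[0,255]^2$, $\by=(11,1)$ and the denoising energy
\[
F(\bx)=\tfrac12\|\bx-\by\|^2+\tfrac{75}{16}\log\big(1+(x_1-x_2)^2\big).
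\]
Set $\eta^0=1/24$, $\eta^k=1/16$ for $k\ge1$, and $c^k=1/100$. Let $\be=(\frac12,-\frac12)$ and $\bp(t)=(6,6)+t\be$, so that $\by=\bp(10)$. Then
\[
\nabla F(\bp(t))=\Big(t-10+\frac{75t}{4(1+t^2)}\Big)\be,
\]
which is $\frac38\be$ at $t=1$ and $-\frac38\be$ at $t=7$. At every stage use the ReLU network
\[
\mathcal{N}(\bw)=\bw-\bp\big(1+\max\{167-17(w_1-w_2),0\}\big).
\]
The warm start is $\dot{\bx}=(\by+\eta^k\bx^k)/(1+\eta^k)$. Table~\ref{tab:cycle} lists all the stages that occur.

\begin{table}[t]
\centering
\caption{The stages of the cycling example.}\label{tab:cycle}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\bx^k$ & $\eta^k$ & $\dot{\bx}$ & $\bz$ & $\nabla\psi^k(\bz)$\\\hline
$\bp(10)$ & $1/24$ & $\bp(10)$ & $\bp(1)$ & $(\frac38-\frac9{24})\be=\mathbf{0}$\\\hline
$\bp(1)$ & $1/16$ & $\bp(161/17)$ & $\bp(7)$ & $(-\frac38+\frac6{16})\be=\mathbf{0}$\\\hline
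$\bp(7)$ & $1/16$ & $\bp(167/17)$ & $\bp(1)$ & $(\frac38-\frac6{16})\be=\mathbf{0}$\\\hline
\end{tabular}
\end{table}

In each row $\bz^+=\bz$ and $\err=\mathbf{0}$, so Condition~\ref{cond:error} holds. The iterates are
\[
\bp(10),\ \bp(1),\ \bp(7),\ \bp(1),\ \bp(7),\ \dots
\]
Both limit points are interior and have non-zero gradient, so neither is critical. Moreover,
\[
\Psi(\bp(1))-\Psi(\bp(7))=18-\tfrac{75}{16}\log25>0 .
\]
Thus the descent inequality and both parts of assertion 3) of \cite[Theorem~III.1]{DPE} fail. So do Proposition~III.1 and Corollary~III.1 of that paper.

The same run occurs for the unsquared potential $\frac{175}{16}\log(1+\frac34t)$, with $t=x_1-x_2$ or $t=|x_1-x_2|$. Its derivatives at $t=1$ and $t=7$ are $\frac{75}{16}$ and $\frac{21}{16}$, the same as those of the potential above.

\subsection{Exit at the Iteration Cap}

Condition~\ref{cond:error} is not automatic, since the inner loop may stop at $t_{\max}$. Take $\Omega=[0,255]^2$, $\by=(1,1)$, $\eta^k=1$, $c^k=1/4$, any even $t_{\max}$, and
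\[
F(\bx)=\tfrac12\|\bx-\by\|^2+\log\big(1+(x_1-x_2)^2\big).
\]
Condition~\ref{cond:curv} holds with $\rho=1/2$. Let $\mathcal{N}(\bw)=\bw-(2,2)$.

If $\bx^k=(b,b)$, the gradient step sends $(a,a)$ to $(a^+,a^+)$ with $a^+=1+b-a$. For $b=1$ the inner values are $2,0,2,\dots$, and for $b=2$ they are $2,1,2,\dots$. The test reads $|2a^+-1-b|\le|a^+-b|/4$ and always fails. Hence $\bx^k=(2,2)$ for all $k\ge1$. The energy rises from $0$ to $1$, and the sequence then rests at an interior point with gradient $(1,1)$. All three assertions fail.

\subsection{Sharpness of the Curvature Bound}

Fix constant parameters $0<c<\eta/2$ and put $\kappa=\eta-c$. Then $\bar\rho=2(\kappa-\alpha_1)$, and $\eta<\bar\rho<2\kappa$. For $\bar\rho<\rho\le2\kappa$, take $d=1$, $y=1$, $F(x)=-\rho x^2/2$ and $\Omega=[-B,B]$. The map
\[
z\mapsto z-(\psi^k)'(z)=(1+\rho-\eta)z+\eta x^k
\]
is onto, so a suitable proposal $z$ reaches any point of $\Omega$ without clipping. Choose
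\begin{equation}\label{eq:extreme}
x^{k+1}=-\frac{\kappa}{\rho-\kappa}\,x^k ,
\end{equation}
that is, $\rho x^{k+1}=\kappa s^k$. Then $m^{k+1}=cs^k$, so the step is accepted, and
\[
F(x^k)-F(x^{k+1})=(\kappa-\rho/2)(s^k)^2<\alpha_1(s^k)^2 .
\]

If $\rho<2\kappa$, take $B=\kappa/(\rho-\kappa)>1$ and use Eq.~\eqref{eq:extreme} once. Afterwards propose $z=-B$, which is accepted with zero error. This run satisfies Condition~\ref{cond:error} and violates Eq.~\eqref{eq:descent}. Therefore $\bar\rho$ cannot be increased for the class of weakly convex energies.

If $\rho=2\kappa$, take $B=2$ and use Eq.~\eqref{eq:extreme} at every stage. Then $x^k=(-1)^k$ has two non-critical limit points. Conversely, for every $\rho$-weakly convex $F$ with $\rho<2\kappa$, Eq.~\eqref{eq:fine} below gives descent with a positive constant, and hence assertion 3). The exact range for that assertion alone is thus $\rho<2(\eta-c)$.

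\section{Conclusions}\label{sec:con}

We derived the convergence theorem of DPE from the variational inequality of its final projection. The printed statement is false, but all of its conclusions and constants are valid when the error test is passed and the proximal weights satisfy a sharp curvature bound. For the Student-$t$ imaging energy, $\eta^k\ge2\lambda\theta$ meets that bound, whatever network is used.

\appendices
\section{Proofs of the Theoretical Results}

\subsection{Preliminaries}

For $\bw\in\mathbb{R}^d$ and $\bu\in\Omega$,
\begin{equation}\label{eq:proj}
\langle P_\Omega(\bw)-\bw,\,\bu-P_\Omega(\bw)\rangle\ge0 .
\end{equation}
Indeed, in each coordinate the first factor vanishes if $w_i\in[\alpha,\beta]$. Both factors are non-negative if $w_i<\alpha$, and both are non-positive if $w_i>\beta$.

The rest of this subsection is used only for Corollary~\ref{cor:rate}.

\begin{defi}\label{def:loj}
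A number $\sigma\in[0,1)$ is a \emph{{\L}ojasiewicz exponent} of $\Psi$ at $\bar{\bx}\in\Omega$ if, for some $C>0$,
\begin{equation}\label{eq:loj}
(\Psi(\bx)-\Psi(\bar{\bx}))^\sigma\le C\dist(\mathbf{0},\partial\Psi(\bx))
\end{equation}
for all $\bx\in\Omega$ near $\bar{\bx}$ with $\Psi(\bx)>\Psi(\bar{\bx})$.
\end{defi}

This corresponds to a desingularizing function proportional to $s^{1-\sigma}$. Bolte, Daniilidis and Lewis \cite[Theorem~3.1]{BDL} proved that a subanalytic function which has closed domain and is continuous on that domain has such an exponent at each critical point. Their theorem applies to $\Psi$ when $F$ is semi-algebraic or real analytic, since the graph of $F$ over the box is then semi-analytic.

\subsection{Proof of Proposition~\ref{prop:vi}}

\begin{proof}
Let $\bz$ be the inner point from which $\bx^{k+1}$ is computed, and put $\bw=\bz-\nabla\psi^k(\bz)$. Then $\bx^{k+1}=P_\Omega(\bw)$, and the definition of $\err^{k+1}$ reads
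\[
\bx^{k+1}-\bw=\nabla\psi^k(\bx^{k+1})-\err^{k+1}=\nabla F(\bx^{k+1})-\bv^{k+1}.
\]
So Eq.~\eqref{eq:vi} is Eq.~\eqref{eq:proj}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
1) The sequence is bounded because $\bx^k\in\Omega$ for $k\ge1$. If $\bx^0\notin\Omega$, the left side of Eq.~\eqref{eq:descent} is $+\infty$ for $k=0$. For $\bx^k\in\Omega$, apply Eqs.~\eqref{eq:weak} and \eqref{eq:vi} with $\bu=\bx^k$, and then Condition~\ref{cond:error}:
\begin{align}
F(\bx^k)-F(\bx^{k+1})
&\ge-\langle\nabla F(\bx^{k+1}),\bs^k\rangle-\tfrac\rho2\|\bs^k\|^2\notag\\
&\ge\langle\eta^k\bs^k-\err^{k+1},\bs^k\rangle-\tfrac\rho2\|\bs^k\|^2\notag\\
&\ge\big(\eta^k-c^k-\tfrac\rho2\big)\|\bs^k\|^2.\label{eq:fine}
\end{align}
By Condition~\ref{cond:curv}, the coefficient is at least
$\eta^k-c^k-\bar\rho^k/2=\eta^k/4-(c^k)^2/\eta^k\ge\alpha_1$.

2) By Eq.~\eqref{eq:subdiff}, Eq.~\eqref{eq:vi} says that $\bv^{k+1}\in\partial\Psi(\bx^{k+1})$. Condition~\ref{cond:error} gives $\|\bv^{k+1}\|\le(c^k+\eta^k)\|\bs^k\|\le\alpha_2\|\bs^k\|$.

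3) The values $F(\bx^k)$, $k\ge1$, are non-increasing and at least $\min_\Omega F$, so they have a limit $\Psi^*$. Hence $\bs^k\to\mathbf{0}$ by Eq.~\eqref{eq:descent}, and so $\bv^k\to\mathbf{0}$. Along a subsequence tending to $\bx^*\in\Omega$, continuity gives $\Psi(\bx^*)=\Psi^*$, and Eq.~\eqref{eq:vi} becomes $\langle\nabla F(\bx^*),\bu-\bx^*\rangle\ge0$ for all $\bu\in\Omega$. That is, $\mathbf{0}\in\partial\Psi(\bx^*)$.

Condition~\ref{cond:curv} entered only in deriving Eq.~\eqref{eq:descent}, and step 3) used only that its constant is positive. This proves the last claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

This is {\L}ojasiewicz's telescoping argument. Discrete versions appear in \cite{AMA,AB,MP}, and the rates are those of Attouch and Bolte~\cite{AB}. We arrange it so that one estimate, Eq.~\eqref{eq:gap}, gives both finite length and the rates.

\begin{proof}
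For $k\ge1$, let $r_k=\Psi(\bx^k)-\Psi^*$ and $\delta_k=r_k-r_{k+1}$. Then $r_k\downarrow0$ and $\delta_k\ge\alpha_1\|\bs^k\|^2$. If some $r_k$ is zero, the sequence is constant from then on and all claims hold. Otherwise $0<r_k\le1$ for large $k$.

The limit points form a compact set of critical points on which $\Psi=\Psi^*$. Cover it by finitely many open neighborhoods on which Eq.~\eqref{eq:loj} holds. Their union contains all late iterates. Let $C$ be the largest of their constants, and let $\sigma$ be the largest of their exponents and $1/2$. By Eq.~\eqref{eq:bound}, $r_{k+1}^\sigma\le C\alpha_2\|\bs^k\|$ for large $k$. Since $r\mapsto r^\sigma$ is sub-additive and $\delta_k\le1$,
\begin{equation}\label{eq:gap}
r_k^\sigma\le r_{k+1}^\sigma+\delta_k^\sigma\le K\sqrt{\delta_k},
\qquad K=1+\frac{C\alpha_2}{\sqrt{\alpha_1}} .
\end{equation}
Together with the concavity of $r^{1-\sigma}$, this gives
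\[
\sqrt{\alpha_1}\,\|\bs^k\|\le\sqrt{\delta_k}\le\frac{K\delta_k}{r_k^\sigma}
\le\frac{K}{1-\sigma}\big(r_k^{1-\sigma}-r_{k+1}^{1-\sigma}\big).
\]
The right side telescopes. Thus $\sum_k\|\bs^k\|<\infty$, the sequence converges to a point $\bx^*$, and $\|\bx^k-\bx^*\|=O(r_k^{1-\sigma})$. The limit is critical by Theorem~\ref{thm:main}.

A single neighborhood of $\bx^*$ now suffices, so we may take $\sigma=\max\{\sigma_*,1/2\}$. Eq.~\eqref{eq:gap} says that $\delta_k\ge K^{-2}r_k^{2\sigma}$. For $\sigma=1/2$ this is $r_{k+1}\le(1-K^{-2})r_k$, which gives the linear rate. For $\sigma>1/2$, convexity of $r^{1-2\sigma}$ gives
\[
r_{k+1}^{1-2\sigma}-r_k^{1-2\sigma}\ge(2\sigma-1)r_k^{-2\sigma}\delta_k\ge(2\sigma-1)K^{-2}.
\]
Hence $r_k=O(k^{-1/(2\sigma-1)})$, which gives the sub-linear rate. Finally, if $\sigma_*=0$ and no $r_k$ vanished, Eqs.~\eqref{eq:loj} and \eqref{eq:bound} would give $1\le C\alpha_2\|\bs^k\|$ for all large $k$. This contradicts $\bs^k\to\mathbf{0}$, so convergence is finite.
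\end{proof}

\end{document}
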